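# Tighter Relaxation Gaps for Throughput Maximization with Path Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

Abstract—**We study throughput maximization on $L$ links with capacity vector $c$ when each user may use at most $W$ paths. Bi, Tan and Tang bounded the gap of a linear relaxation of this problem by $\Psi(L,W)\|c\|_\infty$, where $\Psi(L,1)=L/2$ and $\lim_{L\to\infty}\Psi(L,W)/L>1/4$ for every $W$. We prove that the gap is at most $\frac5{18}L\|c\|_\infty$ for every $W$. If all capacities are equal, it is at most $\frac14L\|c\|_\infty$, which is attained for $W=1$. For arbitrary capacities we also obtain the constants $\frac14+\frac1{16W-8}$ and, for $W\ge2$, $\frac15+\frac1{2W-2}$. The asymptotic constant therefore improves for every $W$. The last bound is achieved in expectation by a distributed rounding algorithm. The others are existence results proved by a topological argument.**

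## I. Introduction

Spreading traffic over many routes makes good use of network capacity, but every additional route costs forwarding state and complicates the transport protocol. A natural compromise is to let each user choose at most $W$ of its paths. The resulting problem is nonconvex, so it is usually approached through a convex relaxation. One then needs to know how much of the relaxed optimum a real routing can deliver.

The authors in [1], [2] studied this question for $W=1$, with unrestricted multipath routing as the relaxation. Bi, Tan and Tang [3] treated general $W$ and introduced a tighter linear relaxation for throughput maximization. Their main theorem says that projecting a vertex of this relaxation onto the $W$ largest rates of each user loses at most $\Psi(L,W)\|c\|_\infty$, where

$$
\Psi(L,W)=\max_{n=1,\dots,\lfloor L/W\rfloor}\left(n-\frac{Wn^2}{n+L}\right)W .
$$

For $W=1$, Bi and Tang [4] recovered the bound $L\|c\|_\infty/2$ from a refined Shapley–Folkman lemma and sharpened it when there are fewer users than links. The method in [5] handles more general objectives, but its guarantee concerns stationary points. We know of no better bound on the gap than those in [3], [4].

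A related line of work rounds fractional matchings in hypergraphs [6]–[8]. If capacities are equal, $W=1$ and all paths have the same length $s$, then [7] shows that a fraction $1/s$ of the relaxed throughput can be kept. Paths of different lengths are covered by [8], but a user then counts as one more vertex of each of its paths, which weakens the guarantee for small rates.

Projection leaves idle the capacity released by the dropped paths. We reuse that capacity, which leads to two contributions:

- We prove a selection theorem for link-disjoint paths of arbitrary lengths. It bounds the gap by $\frac5{18}L\|c\|_\infty$, and by $\frac14L\|c\|_\infty$ for equal capacities. The latter is the exact worst-case constant for single-path routing with equal capacities. Combined with projection, the theorem also gives the constant $\frac14+\frac1{16W-8}$ for arbitrary capacities.
- For $W\ge2$, we give a distributed algorithm that rounds any vertex with expected loss at most $(\frac15+\frac1{2W-2})L\|c\|_\infty$. For large $W$ this is below the constant $1/4$, which projection cannot beat.

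Table I compares the constants. Examples show that no constant below $1/8$ is possible for any $W$.

**Table I. Upper bounds on the gap in units of $L\|c\|_\infty$ (three decimals)**

| $W$ | 1 | 2 | 3 | 5 | 10 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| [3], as $L\to\infty$ | 0.500 | 0.343 | 0.303 | 0.279 | 0.263 | 0.256 | 0.250 |
| Here, arbitrary capacities | 0.278 | 0.278 | 0.275 | 0.264 | 0.256 | 0.226 | 0.200 |
| Here, equal capacities | 0.250 | 0.250 | 0.250 | 0.250 | 0.250 | 0.226 | 0.200 |

Section II sets up the problem. Section III proves the selection theorem, and Section IV derives the gap bounds from it. Section V analyzes the distributed algorithm, Section VI gives the examples, and Section VII lists what remains open.

## II. Model and Notation

There are $L$ links with positive capacities $c=(c_1,\dots,c_L)^T$ and $N$ users. User $i$ has a finite set $E^i$ of available paths, and $E$ is the disjoint union of these sets. A path $e$ uses a nonempty set $P_e$ of links. The routing matrix has $R_{le}=1$ if $l\in P_e$ and $R_{le}=0$ otherwise. No other property of $R$ is assumed. For a vector $f$ and an index set $A$, we write $f(A)=\sum_{e\in A}f_e$.

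Let $x_e$ be the rate on path $e$, and let $x^i$ collect the rates of user $i$. For a positive integer $W$, the *sparse routing* problem is

$$
\begin{aligned}\max\quad&\|x\|_1\\ \text{s.t.}\quad&Rx\le c,\quad x\ge0,\\ &\|x^i\|_0\le W,\quad i=1,\dots,N,\end{aligned}\tag{1}
$$

where $\|\cdot\|_0$ counts nonzero entries. Let $d_e=\min_{l\in P_e}c_l$ be the bottleneck capacity of $e$. The relaxation introduced in [3] is

$$
\begin{aligned}\max\quad&\|x\|_1\\ \text{s.t.}\quad&Rx\le c,\quad x\ge0,\\ &\sum_{e\in E^i}x_e/d_e\le W,\quad i=1,\dots,N.\end{aligned}\tag{2}
$$

The optimal values of (1) and (2) satisfy $opt_S\le opt_C$, and their difference is the *gap*. If $x$ is feasible for (2) and $y$ is feasible for (1), we call $\|x\|_1-\|y\|_1$ the *loss* of $y$. The *projection* of $x$ keeps the $W$ largest rates of each user and sets the rest to zero.

Both problems scale with $c$. **From now on we take $\|c\|_\infty=1$**, and we display this factor only in the final bounds. Given a feasible solution $x$ of (2), put

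$$
z_e=x_e/d_e,\qquad m_e=|P_e|-1,\qquad h_e=1+m_ed_e .
$$

Then $0\le z_e\le1$ and $z(E^i)\le W$. Since $1/d_e+m_e\le\sum_{l\in P_e}1/c_l$, we also have

$$
\sum_ez_eh_e\le\sum_{l=1}^L\frac{(Rx)_l}{c_l}\le L.\tag{3}
$$

We will use the following sparsity property of vertices.

*Lemma 1 ([3, Lemma 4]):* Let $x$ be a vertex of the feasible region of (2), and let $N'$ users have more than $W$ positive rates in $x$. Then $N'\le L/W$ and $\|x\|_0\le L+N'$.

## III. Link-Disjoint Path Selection

In this section we consider a finite family of paths, possibly with repetitions, in which every member has a color. A *matching* is a subfamily whose members have pairwise disjoint link sets. It is *rainbow* if their colors are distinct. In Section IV, the colors will represent the $W$ choices available to each user.

The matchings in a family $A$ form a simplicial complex $\mathcal C(A)$. Call a vector $f\in\mathbb R^A$ *light* if $f\ge0$ and

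$$
\sum_{j\in A}f_j|P_j\cap P_e|\le1\qquad\text{for all }e\in A.
$$

The restriction of a light vector to a subfamily is light. We need the following result of Aharoni, Berger and Meshulam.

*Lemma 2 (from [9, Theorem 1.3]):* If $f$ is light on $A$ and $f(A)>k-1$ for an integer $k\ge2$, then the reduced homology group $\tilde H_{k-2}(\mathcal C(A);\mathbb R)$ is zero.

*Proof:* Apply the cited theorem to the intersection graph of $A$, represented by the incidence vectors of the sets $P_e$. It states that $\tilde H^r(\mathcal C(A);\mathbb R)=0$ whenever $r+1$ is less than

$$
\min\Big\{\alpha(A):\ \alpha\ge0,\ \sum_{e\in A}\alpha_e|P_e\cap P_j|\ge1\text{ for all }j\in A\Big\}.
$$

Every such $\alpha$ satisfies $\alpha(A)\ge\sum_{e,j}\alpha_ef_j|P_e\cap P_j|\ge f(A)$. Finally, homology and cohomology over $\mathbb R$ have the same dimension. ■

The next lemma adapts the topological proof of Hall-type theorems due to Aharoni and Haxell [10] and Meshulam [11]. The adaptation ensures that the colors already in use are kept.

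*Lemma 3:* Let $f$ be light on $A$, with total value at most 1 on each color. Let $M_0\subseteq A$ be a rainbow matching with $|M_0|<f(A)$. Then $A$ contains a rainbow matching of size $|M_0|+1$ that uses all colors of $M_0$.

*Proof:* Let $n=|M_0|$. Label the colors of $M_0$ by $1,\dots,n$ and all other colors by $0$. This defines a map $\pi:A\to\{0,\dots,n\}$. For nonempty $I\subseteq\{0,\dots,n\}$, put

$$
\mathcal C_I=\begin{cases}\mathcal C(\pi^{-1}(I))&\text{if }0\in I,\\ \mathcal C(M_0\cap\pi^{-1}(I))&\text{if }0\notin I.\end{cases}
$$

Then $I\subseteq I'$ implies $\mathcal C_I\subseteq\mathcal C_{I'}$. If $0\notin I$, the complex $\mathcal C_I$ is a nonempty simplex. If $0\in I$, then

$$
f(\pi^{-1}(I))\ge f(A)-(n+1-|I|)>|I|-1 .
$$

Hence every $\mathcal C_I$ has a vertex, and by Lemma 2, $\tilde H_{|I|-2}(\mathcal C_I;\mathbb R)=0$ whenever $|I|\ge2$.

We construct an $(|I|-1)$-chain $\phi_I$ in $\mathcal C_I$ by induction on $|I|$. For a singleton, take any vertex. For $I=\{i_0<\dots<i_k\}$ with $k\ge1$, the chain $\sum_r(-1)^r\phi_{I\setminus\{i_r\}}$ is a reduced cycle in $\mathcal C_I$. We can therefore choose $\phi_I$ such that

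$$
\partial\phi_I=\sum_{r=0}^k(-1)^r\phi_{I\setminus\{i_r\}}.\tag{4}
$$

View $\pi$ as a simplicial map into the full simplex on $\{0,\dots,n\}$. It sends $\phi_I$ to a multiple of the oriented simplex $[I]$. Applying $\pi$ to (4) shows inductively that this multiple is 1. Thus some simplex of $\phi_{\{0,\dots,n\}}$ is mapped bijectively onto $\{0,\dots,n\}$. That simplex is the required matching. ■

We now introduce weights. Lowering the weights of the heaviest elements and then repairing an optimal solution is an idea used for bipartite matchings in [12] and for independent transversals in [13]. Here the direction of the decrease comes from a quadratic program.

*Theorem 4:* Let $w\ge0$ be a vector on a colored family of paths, with total value at most 1 on each color. Put $Z_l=\sum_{e:\,l\in P_e}w_e$. Then some rainbow matching $M$ satisfies

$$
d(M)\ge\sum_ed_ew_e-\frac14\sum_{l=1}^Lc_lZ_l^2 .
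$$

*Proof:* For a weight vector $a$, let $\Phi(a)$ be the maximum of $a(M)$ over rainbow matchings $M$. Consider the continuous function

$$
Q(a,t)=\Phi(a)-a^Tw+\frac14\sum_l\min\{t,c_l\}Z_l^2
$$

on the compact set

$$
\mathcal D=\{(a,t):\ 0\le t\le1,\ 0\le a_e\le\min\{t,d_e\}\text{ for all }e\}.
$$

We must show that $Q(d,1)\ge0$. Choose a minimizer $(a,t)$ with $t$ as small as possible. If $t=0$, the minimum is 0 and we are done. Suppose that $t>0$. We will construct a minimizer with smaller $t$.

*Step 1: Choosing a direction.* Let $T=\{e:a_e=t\}$, which may be empty. Among the vectors $0\le f\le w$ that vanish outside $T$, choose one maximizing

$$
f(T)-\frac12\sum_lF_l^2,\qquad\text{where }F_l=\sum_{e:\,l\in P_e}f_e .
$$

For every path $e$, define $p_e=\sum_{l\in P_e}F_l=\sum_jf_j|P_j\cap P_e|$. The optimality conditions give, for $e\in T$,

$$
p_e>1\ \Rightarrow\ f_e=0,\qquad p_e<1\ \Rightarrow\ f_e=w_e.\tag{5}
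$$

So $f$ is supported on $T_0=\{e\in T:p_e\le1\}$ and is light there. Define

$$
b_e=\begin{cases}1&\text{if }e\in T_0,\\0&\text{if }a_e=0,\\p_e&\text{otherwise,}\end{cases}
$$

and put $a'=a-\epsilon b$ and $t'=t-\epsilon$. We have $b_e\ge1$ on $T$, $a_e<t$ outside $T$, and $b_e=0$ wherever $a_e=0$. Hence $(a',t')\in\mathcal D$ for a sufficiently small $\epsilon>0$, which we fix. The members of $T_0$ have the largest possible new weight $t'$.

*Step 2: Bounding the change in $\Phi$.* Consider the rainbow matchings that attain $\Phi(a')$ and contain no path with $a_e=0$. Choose one, $M$, with $|M\cap T_0|$ as large as possible. Write $M_0=M\cap T_0$ and $M_1=M\setminus T_0$. Let $A\supseteq M_0$ consist of the paths in $T_0$ that share no link with any member of $M_1$.

We claim that $f(A)\le|M_0|$. Otherwise, Lemma 3 gives a rainbow matching in $A$ with the colors of $M_0$ and one new color. Substitute it for $M_0$, and delete the member of $M_1$ with the new color if there is one. The result is a rainbow matching. In terms of $a'$, it gains $t'$ and loses at most $t'$, and it has more members in $T_0$. This contradicts the choice of $M$.

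The paths sharing a link with a given $j\in M_1$ have total $f$-value at most $p_j=b_j$. Therefore

$$
b(M)=|M_0|+\sum_{j\in M_1}p_j\ge f(A)+f(T_0\setminus A)=f(T_0),
$$

and so

$$
\Phi(a)\ge a(M)=\Phi(a')+\epsilon b(M)\ge\Phi(a')+\epsilon f(T_0).\tag{6}
$$

*Step 3: Bounding the other terms.* By (5),

$$
\begin{aligned}b^Tw&\le\sum_ep_ew_e+\sum_{e\in T_0}(1-p_e)w_e\\&=\sum_lF_lZ_l+\sum_{e\in T_0}(1-p_e)f_e\\&=f(T_0)+\sum_lF_l(Z_l-F_l).\end{aligned}
$$

Every path in $T$ has $d_e\ge t$, so $F_l=0$ whenever $c_l<t$. It follows that

$$
b^Tw\le f(T_0)+\frac14\sum_{l:\,c_l\ge t}Z_l^2.\tag{7}
$$

Combining (6) and (7),

$$
Q(a,t)-Q(a',t')\ge\epsilon\Big(f(T_0)-b^Tw+\frac14\sum_{l:\,c_l\ge t}Z_l^2\Big)\ge0 .
$$

Thus $(a',t')$ is also a minimizer, contrary to the choice of $t$. ■

## IV. Throughput Maximization

Link-disjoint paths can all transmit at their bottleneck capacities. Theorem 4 therefore yields a feasible solution of (1), whose loss can be charged to individual paths. Define

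$$
\lambda_e=\begin{cases}d_e/4&\text{if }m_e=0,\\[2pt] \dfrac{m_ed_e}{d_e^2+m_e}&\text{if }m_e\ge1.\end{cases}
$$

*Lemma 5:* For every feasible solution $x$ of (2), some feasible solution of (1) has loss at most $\sum_ez_e\lambda_e$.

*Proof:* Let $\sigma_e=1/d_e$ if $m_e=0$, and $\sigma_e=2d_e/(d_e^2+m_e)$ otherwise. In both cases $\sigma_e\le1/d_e$. Make $W$ copies of each $e\in E^i$, color them $(i,1),\dots,(i,W)$, and give each copy the $w$-value $\sigma_ex_e/W$. Each color has total value at most $z(E^i)/W\le1$. By the Cauchy–Schwarz inequality,

$$
Z_l^2=\Big(\sum_{e:\,l\in P_e}\sigma_ex_e\Big)^2\le c_l\sum_{e:\,l\in P_e}\sigma_e^2x_e .
$$

Take the rainbow matching given by Theorem 4, and send rate $d_e$ on each of its paths. These paths are link-disjoint and at most $W$ belong to any user, so the allocation $y$ is feasible for (1). Since $\sum_{l\in P_e}c_l^2\le d_e^2+m_e$,

$$
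\|y\|_1\ge\sum_ex_e\Big(d_e\sigma_e-\frac{d_e^2+m_e}{4}\sigma_e^2\Big).
$$

The factor in parentheses is $3/4$ if $m_e=0$ and $d_e^2/(d_e^2+m_e)$ otherwise. In both cases it equals $1-\lambda_e/d_e$. ■

*Lemma 6:* Every path $e$ satisfies

$$
\lambda_e\le\tfrac5{18}h_e,\tag{8}
$$

$$
\lambda_e\le\tfrac14h_e+\tfrac14(1-d_e),\tag{9}
$$

$$
\lambda_e\le1-2v+v^2h_e\qquad\text{for }0\le v\le\tfrac5{13}.\tag{10}
$$

*Proof:* We omit the subscript $e$. If $m\ne1$, we prove (10) for all $v\in[0,1/2]$. The choice $v=1/2$ then gives $\lambda\le h/4$, and hence (8) and (9). For $m=0$ we have $h=1$ and $\lambda\le1/4\le(1-v)^2$. For $m\ge2$,

$$
(1-\lambda)h=1+\frac{md(1-d)(m-1-d)}{d^2+m}\ge1,
$$

so $\lambda\le1-1/h\le1-2v+v^2h$.

Now let $m=1$, so that $\lambda=d/(1+d^2)$ and $h=1+d$. With $s=d-2/3$,

$$
5(1+d)(1+d^2)-18d=\frac1{27}+\frac s3+\Big(5d+\frac{35}3\Big)s^2\ge\frac1{27}+\frac s3+s^2>0,
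$$

which proves (8). Inequality (9) reduces to $\lambda\le1/2$, which holds because $2d\le1+d^2$. The right side of (10) is decreasing in $v$ on the given range, and it equals $(64+25d)/169$ at $v=5/13$. Using $d^3\ge2d^2-d$,

$$
(64+25d)(1+d^2)-169d\ge114d^2-169d+64>0,
$$

because $169^2<4\cdot114\cdot64$. This proves (10). ■

These two lemmas lead to our main result.

*Theorem 7:* Let $x$ be feasible for (2). There is a feasible solution $y$ of (1) with

$$
\|x\|_1-\|y\|_1\le\gamma L\|c\|_\infty,
$$

where one may take

1. $\gamma=\frac5{18}$ in all cases;
2. $\gamma=\frac14$ if all links have the same capacity;
3. $\gamma=\frac14+\frac1{16W-8}$ if $x$ is a vertex of the feasible region of (2).

*Proof:* Let $\Delta_1$ be the loss of the solution in Lemma 5. The first claim follows from (3) and (8). From (3) and (9) we get

$$
\Delta_1\le\frac L4+\frac14\sum_ez_e(1-d_e).\tag{11}
$$

With equal capacities, every $d_e$ is 1, which proves the second claim.

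For the third claim, let $\Delta_2$ be the loss of the projection of $x$. Put $G^i=\|x^i\|_0$ and $\mathcal S=\{i:G^i>W\}$. As in [3], the projection removes at most a fraction $1-W/G^i$ of the total rate of a user $i\in\mathcal S$, and it leaves the other users unchanged. Together with (11), this gives $\Delta_1+\Delta_2\le L/4+\sum_iB^i$, where

$$
B^i=\sum_{e\in E^i}z_e\Big(\frac{1-d_e}4+d_e\Big(1-\frac W{G^i}\Big)\Big)\quad\text{for }i\in\mathcal S,
$$

and $B^i=\sum_{e\in E^i}z_e(1-d_e)/4$ for $i\notin\mathcal S$.

Let $\kappa=W/(4W-2)>1/4$. If $i\notin\mathcal S$, then $B^i\le G^i/4\le\kappa G^i$. If $i\in\mathcal S$, then

$$
B^i\le W\max\Big\{\frac14,\ 1-\frac W{G^i}\Big\}\le\kappa(G^i-1).
$$

For the first term in the maximum, the last inequality holds because $G^i-1\ge W$. For the second, it is equivalent to $(G^i-2W)(G^i-2W+1)\ge0$, which holds for all integers.

By Lemma 1, $\sum_iB^i\le\kappa(\|x\|_0-N')\le\kappa L$. The better of the two solutions therefore has loss at most

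$$
\frac12\Big(\frac14+\kappa\Big)L=\Big(\frac14+\frac1{16W-8}\Big)L .\qquad■
$$

Since (2) has an optimal vertex, these bounds apply to $opt_C-opt_S$.

*Remark 1:* For $W=1$, Theorem 7 improves on $\Psi(L,1)=L/2$ for every $L$. For $W\ge2$,

$$
\lim_{L\to\infty}\frac{\Psi(L,W)}L=\frac W{(\sqrt W+\sqrt{W-1})^2}>\frac W{4W-2}>\frac14+\frac1{16W-8},
$$

so it improves on [3] for all sufficiently large $L$. When $L$ is small relative to $W$, the bound of [3] can still be the smaller one.

A sharper estimate holds when there are few users.

*Proposition 8:* If $NW\le5L/13$, then

$$
opt_C-opt_S\le NW\Big(1-\frac{NW}L\Big)\|c\|_\infty .
$$

*Proof:* Apply Lemma 5 to an optimal $x$, and use (10) with $v=NW/L$. By (3) and $z(E)\le NW$, the loss is at most $(1-2v)NW+v^2L=NW(1-v)$. ■

*Remark 2:* For $W=1$, the estimate in [4, Sec. 5.1] implies $opt_C-opt_S\le nL\|c\|_\infty/(L+n)$, where $n=\min\{N,L\}$. Proposition 8 is strictly better when $N\le5L/13$, and Theorem 7 is strictly better otherwise. So this bound on the gap of (2) improves for all $N$ and $L$.

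## V. Distributed Rounding Algorithm

The proof of Theorem 4 does not provide an efficient algorithm. We now give one whose guarantee is also stronger for large $W$. It uses the exponential clocks of Bruggmann and Zenklusen [14] and of Anegg, Angelidakis and Zenklusen [8], who also suggested combining them with the sparsity of vertices. We let the clocks resolve only the conflicts on links, and we control the path cardinality constraints by a variance estimate.

Fix a feasible solution $x$ of (2), and define

$$
u_e=m_e(1-x_e),\qquad D_e=d_e+u_e,\qquad\rho_e=d_e/D_e .
$$

Call $e$ a *candidate* if $x_e>0$ and $u_e\le13/4$. For a candidate $e$, let $\mathcal N_e$ be the set of candidates sharing a link with $e$, including $e$ itself. The quantity $x_e+\sum_{l\in P_e}(c_l-x_e)$ is at most $D_e$. It is at least $x(\mathcal N_e)$ and at least $c_l$ for each $l\in P_e$. Hence

$$
x(\mathcal N_e)\le D_e,\qquad c_l\le D_e\quad\text{for }l\in P_e.\tag{12}
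$$

*Algorithm 1 (Rounding by Clocks):* All random variables below are independent.

1. Each candidate $e$ draws an exponential *clock* of rate $x_e$ and an exponential *timer* of rate $D_e-x(\mathcal N_e)$. A timer of rate zero never rings.
2. Candidate $e$ *wins* if its clock rings before its timer and before all other clocks in $\mathcal N_e$.
3. Each user keeps all its winners if it has at most $W$, and any $W$ of them otherwise. It sends rate $d_e$ on each kept path $e$ and nothing on the others.

Winners are link-disjoint, so the output is always feasible for (1). Once the capacities are normalized, a path needs information only from its own user, its own links and the paths that share them. Candidate $e$ wins with probability

$$
q_e=x_e/D_e=z_e\rho_e .
$$

The analysis has two steps. We first bound the number of winners that are discarded, and then charge the loss to individual paths. Let $C^i$ be the set of candidates of user $i$, and let $Y^i$ be the number of its winners.

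*Lemma 9:* For every user $i$,

$$
\mathbb E\max\{Y^i-W,0\}\le\frac{4|C^i|}{9W}+\frac5{12}\sum_{e\in C^i}z_e\Big(\rho_e-\frac25\Big)^2 .
$$

*Proof:* Let $I_e$ indicate that $e$ wins. Distinct candidates that share a link cannot both win, so their indicators have negative covariance.

Suppose that $e$ and $e'$ are link-disjoint, and put $\omega=x(\mathcal N_e\cap\mathcal N_{e'})$. If both win, then one of their two clocks is the first to ring among the clocks in $\mathcal N_e\cup\mathcal N_{e'}$ and their two timers. These variables have total rate $D_e+D_{e'}-\omega$. By memorylessness,

$$
\mathbb E[I_eI_{e'}]=\frac{x_eq_{e'}+x_{e'}q_e}{D_e+D_{e'}-\omega}=q_eq_{e'}\frac{D_e+D_{e'}}{D_e+D_{e'}-\omega}.
$$

Since $\omega\le D_{e'}$, the covariance is at most $q_eq_{e'}\omega/D_e$. Therefore, for $e\in C^i$,

$$
\sum_{e'\in C^i\setminus\{e\}}\operatorname{Cov}(I_e,I_{e'})\le\frac{q_e}{D_e}\sum_{j\in\mathcal N_e\setminus\{e\}}x_j\sum_{e'\in\mathcal N_j\setminus\mathcal N_e}q_{e'}.\tag{13}
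$$

Each $e'$ in the inner sum differs from $j$ and uses one of the at most $m_j$ links in $P_j\setminus P_e$. By (12), such a link $l$ contributes at most $(c_l-x_j)/c_l\le1-x_j$. The inner sum is thus at most $u_j\le13/4$. Using (12) again, (13) is at most $\frac{13}4q_e(1-q_e)$. Hence

$$
\operatorname{Var}Y^i\le\frac{17}4\sum_{e\in C^i}q_e(1-q_e)\le\frac{17}{16}|C^i|.
$$

Put $\mu=\frac25z(C^i)\le\frac25W$. For every real $Y$, the inequality $(Y-2W+\mu)^2\ge0$ gives

$$
\max\{Y-W,0\}\le\frac{(Y-\mu)^2}{4(W-\mu)}\le\frac5{12W}(Y-\mu)^2 .
$$

By the Cauchy–Schwarz inequality,

$$
(\mathbb EY^i-\mu)^2=\Big(\sum_{e\in C^i}z_e\big(\rho_e-\tfrac25\big)\Big)^2\le W\sum_{e\in C^i}z_e\big(\rho_e-\tfrac25\big)^2 .
$$

The result follows from $\mathbb E(Y^i-\mu)^2=\operatorname{Var}Y^i+(\mathbb EY^i-\mu)^2$ and $\frac5{12}\cdot\frac{17}{16}<\frac49$. ■

*Lemma 10:* Let $x_e>0$, and put $K_e=(1+4z_eh_e)/25$. If $e$ is not a candidate, then $x_e\le K_e$. If $e$ is a candidate, then

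$$
x_e(1-\rho_e)+\frac5{12}z_e\Big(\rho_e-\frac25\Big)^2\le K_e .
$$

*Proof:* We omit the subscript $e$ and write $r=\sqrt u$. The Cauchy–Schwarz inequality gives

$$
\frac1x+4m=\Big(\frac1x+4m\Big)\big(x+(1-x)\big)\ge(1+2r)^2 .
$$

Since $25K=1+4mx+4z$ and $x=zd$, it follows that

$$
25K\ge z\big(d(1+2r)^2+4\big).\tag{14}
$$

If $e$ is not a candidate, then $(1+2r)^2>(1+\sqrt{13})^2>21$, and (14) gives $K\ge zd=x$.

For a candidate, it suffices by (14) to show that

$$
J:=d(1+2r)^2+4-25d(1-\rho)\ge\tfrac5{12}(5\rho-2)^2 .
$$

If $m=0$, then $r=0$ and $\rho=1$, so $J=d+4>15/4$ as required.

If $m\ge1$, then $D\ge d+1-x\ge1$. From $d=\rho D$ and $u=(1-\rho)D$ we obtain the identity

$$
d(1+2r)^2+u(4-2r)^2-25d(1-\rho)=D(5\rho-4+2r)^2 .
$$

Put $\theta=1-r$. Then $|\theta|\le1$ and $u(4-2r)^2=4(1-\theta^2)^2$. Consequently,

$$
\begin{aligned}J&=4\theta^2(2-\theta^2)+D(5\rho-2-2\theta)^2\\&\ge(2\theta)^2+(5\rho-2-2\theta)^2\ \ge\ \tfrac12(5\rho-2)^2 .\qquad■\end{aligned}
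$$

*Theorem 11:* Let $W\ge2$, and let $x$ be a vertex of the feasible region of (2). The output $y$ of Algorithm 1 satisfies

$$
\|x\|_1-\mathbb E\|y\|_1\le\Big(\frac15+\frac1{2W-2}\Big)L\|c\|_\infty .
$$

In particular, $opt_C-opt_S$ obeys the same bound.

*Proof:* Before any winner is discarded, a candidate $e$ has expected rate $d_eq_e=x_e\rho_e$. Each discarded winner costs at most 1. By Lemmas 9 and 10 and by (3), the expected loss is at most

$$
\sum_{e:\,x_e>0}\Big(K_e+\frac4{9W}\Big)\le\frac{4L}{25}+\Big(\frac1{25}+\frac4{9W}\Big)\|x\|_0 .
$$

Lemma 1 gives $\|x\|_0\le(1+1/W)L$. The expected loss is therefore at most

$$
\Big(\frac15+\frac{109}{225W}+\frac4{9W^2}\Big)L\le\Big(\frac15+\frac1{2W}+\frac1{2W^2}\Big)L\le\Big(\frac15+\frac1{2W-2}\Big)L .
$$

For the last assertion, take $x$ to be an optimal vertex. ■

## VI. Examples

### A. Two-Stage Network

Let $W=1$. Two parallel links $a_1,a_2$ lead from a source to a relay, and two parallel links $b_1,b_2$ lead from the relay to a destination. All four have unit capacity. The first user may choose $a_1b_1$ or $a_2b_2$, and the second may choose $a_1b_2$ or $a_2b_1$.

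Rate $1/2$ on every path is feasible for (2), so $opt_C=2$. Each path of the first user shares a link with each path of the second, so $opt_S=1$. Disjoint copies of this network have gap exactly $L/4$ for every $L$ divisible by 4. Thus the second claim of Theorem 7 is tight for $W=1$, and the first is within a factor $10/9$ of the best constant.

### B. Parallel Links with Cross Traffic

Let $W$ be arbitrary. One user can choose among $2W$ parallel unit links. Each of these links also lies on the only path of a separate user, who reaches it through a private link of capacity $1/2$. Thus $L=4W$.

Rate $1/2$ on every path gives $opt_C\ge2W$. In a feasible solution of (1), the first user avoids at least $W$ of the parallel links, and each of those carries at most $1/2$. Hence $opt_S\le3W/2$, and the gap is at least $L/8$. Disjoint copies extend this to arbitrarily large $L$.

### C. Limits of Projection

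Our bounds cannot be obtained by a better analysis of the projection of an arbitrary vertex. For $W\ge2$, consider a routing matrix with $L=2W-1$ unit links and one user. The user has a one-link path on each link and one path containing all links. Rate $1/2$ on all $2W$ paths is the unique allocation that makes all link constraints and the user constraint tight, so it is a vertex. Its projection loses $W/2=\frac W{4W-2}L$.

For $W=1$, take $n+1$ parallel unit links, and let user $i\le n$ choose between links $i$ and $i+1$. Add a user whose only path consists of a private link of capacity $1/2$ followed by link 1. Rate $1/2$ on every path is a vertex, since the tight constraints determine the rates one after another. Its projection loses $n/2=(L-2)/2$.

## VII. Conclusion

Reusing the capacity released by dropped paths lowers the asymptotic constant in the relaxation gap for throughput maximization under every path cardinality constraint. For single-path routing with equal capacities, the worst-case constant is exactly $1/4$, half the previous bound.

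We have not determined the constant for arbitrary capacities. It lies between $1/4$ and $5/18$ for $W=1$, and between $1/8$ and $1/5+O(1/W)$ for large $W$. It also remains open whether the solutions in Theorem 7 can be found in polynomial time.

## References

[1] J. Wang, L. Li, S. H. Low, and J. C. Doyle, "Cross-layer optimization in TCP/IP networks," *IEEE/ACM Transactions on Networking*, vol. 13, no. 3, pp. 582–595, 2005.

[2] M. Wang, C. W. Tan, W. Xu, and A. Tang, "Cost of not splitting in routing: Characterization and estimation," *IEEE/ACM Transactions on Networking*, vol. 19, no. 6, pp. 1849–1859, 2011.

[3] Y. Bi, C. W. Tan, and A. Tang, "Network utility maximization with path cardinality constraints," in *Proc. IEEE INFOCOM*, 2016.

[4] Y. Bi and A. Tang, "Refined Shapley-Folkman lemma and its application in duality gap estimation," arXiv:1610.05416.

[5] J. Wang, F. Zhang, Z. Xie, G. Zhang, and Z. Wen, "Joint bandwidth allocation and path selection in WANs with path cardinality constraints," arXiv:2008.03942.

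[6] Z. Füredi, J. Kahn, and P. D. Seymour, "On the fractional matching polytope of a hypergraph," *Combinatorica*, vol. 13, no. 2, pp. 167–180, 1993.

[7] O. Parekh and D. Pritchard, "Generalized hypergraph matching via iterated packing and local ratio," in *Proc. WAOA*, 2014, pp. 207–223.

[8] G. Anegg, H. Angelidakis, and R. Zenklusen, "Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture," arXiv:2009.00697.

[9] R. Aharoni, E. Berger, and R. Meshulam, "Eigenvalues and homology of flag complexes and vector representations of graphs," *Geometric and Functional Analysis*, vol. 15, pp. 555–566, 2005. arXiv:math/0312482.

[10] R. Aharoni and P. Haxell, "Hall's theorem for hypergraphs," *Journal of Graph Theory*, vol. 35, pp. 83–88, 2000.

[11] R. Meshulam, "The clique complex and hypergraph matching," *Combinatorica*, vol. 21, pp. 89–94, 2001.

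[12] M.-Y. Kao, T.-W. Lam, W.-K. Sung, and H.-F. Ting, "A decomposition theorem for maximum weight bipartite matchings," *SIAM Journal on Computing*, vol. 31, no. 1, pp. 18–26, 2001.

[13] R. Aharoni, E. Berger, and R. Ziv, "Independent systems of representatives in weighted graphs," *Combinatorica*, vol. 27, pp. 253–267, 2007.

[14] S. Bruggmann and R. Zenklusen, "An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint," arXiv:1905.08658.
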